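# A SHORT PROOF OF THE CONTRACTION THEOREM FOR THE SELF-ADAPTIVE PROJECTION AND CONTRACTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Self-Adaptive Projection and Contraction (SA-PC) method of Shen and Wang minimizes the sum of a convex function and a convex quadratic function over a closed convex set. Their main theorem states that, when a solution exists, every step passing a curvature test moves closer to each solution by an explicit amount. We prove this theorem, with the same hypotheses and constant, in two short steps: we slide two minimizers toward each other, and we expand one product. The proof needs no subgradients, projections, cocoercivity or change of norm. A two-dimensional example shows that the constant is attained.

**Key words:** *convex optimization, projection and contraction method, forward-backward splitting, Fejér monotonicity, compressive sensing*

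**Mathematics Subject Classification:** *65K05, 65K10, 90C25*

## 1 Introduction

### 1.1 The Model

The problem studied in this paper is

$$\min\{\phi(x)=\theta(x)+q(x)\mid x\in\Omega\},\qquad q(x)=\tfrac12x^THx+c^Tx. \tag{1.1}$$

The following assumptions, which are those of Shen and Wang [9], hold throughout. The function $\theta:\mathbb R^n\to\mathbb R$ is convex and may be nonsmooth. The matrix $H$ is symmetric positive semi-definite and may be singular, and $c\in\mathbb R^n$. The set $\Omega\subseteq\mathbb R^n$ is closed and convex, and the solution set $\Omega^*$ is nonempty. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_H^2$ for $y^THy$.

### 1.2 Application Background

A standard instance of (1.1) in Compressive Sensing (CS) is the basis pursuit denoising model [1],

$$\min_x\{\tau\|x\|_1+\tfrac12\|Ax-b\|^2\},\qquad \tau>0. \tag{1.2}$$

Here $H=A^TA$. It is singular because $A$ has fewer rows than columns.

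### 1.3 The Subproblem and the Contraction Property

Given $x^k\in\mathbb R^n$ and $r>0$, let $\tilde x^k$ be the unique solution of the strongly convex subproblem

$$\min\Big\{\phi_k(x)=\theta(x)+(x-x^k)^T(Hx^k+c)+\frac r2\|x-x^k\|^2\ \Big|\ x\in\Omega\Big\}. \tag{1.3}$$

Taking $x^{k+1}=\tilde x^k$ gives the forward-backward method, which converges for fixed $r>\|H\|/2$; see [2]. For (1.2), this is iterative shrinkage/thresholding [3].

The SA-PC method replaces the global bound on $r$ by a test along the step just computed. For a fixed $\delta\in(0,1)$, it requires

$$\|x^k-\tilde x^k\|_H^2\le 2(1-\delta)\,r\,\|x^k-\tilde x^k\|^2. \tag{1.4}$$

An accepted $r$ may be smaller than $\|H\|/2$, so the iteration map need not be nonexpansive. The main theorem of Shen and Wang [9, Theorem 3.1] says that (1.4) nevertheless implies

$$\|\tilde x^k-x^*\|^2\le\|x^k-x^*\|^2-\delta\|x^k-\tilde x^k\|^2,\qquad\forall\,x^*\in\Omega^*. \tag{1.5}$$

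### 1.4 Existing Proofs

We know of two routes to (1.5).

**The projection and contraction route.** The proof in [9] starts from an inequality in the matrix $I+\frac1rH$, namely [9, Theorem 1.1]. Its proof is omitted there, with a reference to the work of He [6, 7]. The distance to $x^*$ is then expanded in the norm of that matrix, converted back to the Euclidean norm, and estimated with the parallelogram law.

**The operator splitting route.** A shorter proof can be assembled from the analysis of forward-backward splitting. It has four steps.

1. Write the optimality of $\tilde x^k$ and of $x^*$ as inclusions for the subdifferential of $\theta$ plus the indicator function of $\Omega$.
2. Apply the monotonicity of this subdifferential.
3. Bound the resulting gradient term by a three-point inequality, obtained from cocoercivity and Young's inequality.
4. Recover squared distances with the cosine rule.

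The three-point inequality appears in Svaiter [10, Lemma 2.8], who credits it to joint work with Monteiro, and in Valkonen [11, Lemma B.1]. Its Euclidean form involves $\|H\|$, so a weighted form is needed to exploit (1.4). The closest result known to us is that of Giselsson [5, Theorem 1(iii) and Remark 1], which uses a positive definite weight $P$. Taking $P=H+\varepsilon I$ in his argument, letting $\varepsilon\to0$ and applying the cosine rule leads to (1.5). Dizon and Valkonen [4, Section 6] treat semi-definite weights.

The contribution of this paper is a proof with two steps in place of these four. Steps 1 and 2 are replaced by one comparison of function values, which needs only the definition of convexity. Steps 3 and 4 are replaced by one multiplication, in which the troublesome cross terms cancel.

The ingredients have precedents. The inequality produced by our comparison is the classical monotonicity inequality. We recall the device of moving two minimizers toward each other from Jost's proof that resolvents are nonexpansive in spaces of nonpositive curvature [8]. The square that we discard is the one discarded in [9]. We claim only a more direct and elementary derivation. For a reader who takes subdifferential calculus for granted, the saving over the second route is confined to Steps 3 and 4.

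Section 2 contains the comparison. Section 3 completes the proof and records the descent and convergence properties of the method. Section 4 shows on a CS problem that the constants are sharp, and Section 5 concludes.

## 2 Preliminaries

We need one lemma.

**Lemma 2.1.** *Let $x^k\in\mathbb R^n$ and $r>0$, and let $\tilde x^k$ solve* (1.3). *Then every $x^*\in\Omega^*$ satisfies*

$$(\tilde x^k-x^*)^T\{r(x^k-\tilde x^k)-H(x^k-x^*)\}\ge0. \tag{2.1}$$

*Proof.* Let $v=\tilde x^k-x^*$ and $t\in(0,1]$. The points $\tilde x^k-tv$ and $x^*+tv$ are the convex combinations of $\tilde x^k$ and $x^*$ with weights $(1-t,t)$ and $(t,1-t)$. Hence they lie in $\Omega$, and

$$\theta(\tilde x^k-tv)+\theta(x^*+tv)\le\theta(\tilde x^k)+\theta(x^*).$$

Since $\tilde x^k$ minimizes $\phi_k$ and $x^*$ minimizes $\phi$ on $\Omega$, expanding the quadratic parts gives

$$\begin{aligned}
0&\le[\phi_k(\tilde x^k-tv)-\phi_k(\tilde x^k)]+[\phi(x^*+tv)-\phi(x^*)]\\
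&\le -t\,v^T\{Hx^k+c+r(\tilde x^k-x^k)\}+t\,v^T(Hx^*+c)+\tfrac{t^2}{2}\big(r\|v\|^2+\|v\|_H^2\big).
\end{aligned}$$

Divide by $t$ and let $t\to0$. □

## 3 The Self-Adaptive Projection and Contraction (SA-PC) Method

With $\delta\in(0,1)$ and $\mu>0$ fixed, one iteration starts from $x^k$ and a trial value $r^k>0$.

> **SA-PC Method** [9]
>
> **1.** Solve (1.3) with $r=r^k$ to obtain $\tilde x^k$.
>
> **2.** If (1.4) fails, replace $r^k$ by $\mu\|x^k-\tilde x^k\|_H^2/\|x^k-\tilde x^k\|^2$ and return to Step 1.
>
> **3.** Set $x^{k+1}=\tilde x^k$ and select the next trial value.

The results below concern accepted steps, and do not depend on how $r^k$ was found. The first is the main theorem of [9].

**Theorem 3.1.** *Let $x^k\in\mathbb R^n$, $r=r^k>0$ and $\delta\in(0,1)$. If $x^{k+1}=\tilde x^k$ solves* (1.3) *and satisfies* (1.4), *then*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\delta\|x^k-\tilde x^k\|^2,\qquad\forall\,x^*\in\Omega^*. \tag{3.1}$$

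*Proof.* Let $w$ be the sum and $d=x^k-\tilde x^k$ the difference of the two errors $x^k-x^*$ and $\tilde x^k-x^*$. Four times (2.1) reads

$$0\le(w-d)^T\{2rd-H(w+d)\}=2r\,w^Td-\|w\|_H^2-\big(2r\|d\|^2-\|d\|_H^2\big).$$

Here $\|w\|_H^2\ge0$, and the last bracket is at least $2r\delta\|d\|^2$ by (1.4). Therefore

$$\delta\|d\|^2\le w^Td=\|x^k-x^*\|^2-\|\tilde x^k-x^*\|^2.\qquad\square$$

Lemma 2.1 and these lines are the entire proof. The convexity of $\theta$, the semi-definiteness of $H$ and the test (1.4) are each used once.

For completeness, we add the descent property [9, Theorem 3.2] and the convergence of the iterates. Both follow by standard arguments, and neither was used above. The descent property needs $x^k\in\Omega$, which is automatic for $k\ge1$.

**Theorem 3.2.** *Under the assumptions of Theorem* 3.1, *if $x^k\in\Omega$, then*

$$\phi(x^{k+1})\le\phi(x^k)-\delta r^k\|x^k-\tilde x^k\|^2. \tag{3.2}$$

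*Proof.* Let $d=x^k-\tilde x^k$ and $t\in(0,1]$. Then $\tilde x^k+td\in\Omega$, and the convexity of $\theta$ gives

$$0\le\phi_k(\tilde x^k+td)-\phi_k(\tilde x^k)\le t\{\theta(x^k)-\theta(\tilde x^k)+d^T(Hx^k+c)-r\|d\|^2\}+\tfrac{t^2}2r\|d\|^2.$$

Letting $t\to0$ shows that the expression in braces is nonnegative. Since $d^T(Hx^k+c)=q(x^k)-q(\tilde x^k)+\frac12\|d\|_H^2$, this and (1.4) yield

$$\phi(x^k)-\phi(\tilde x^k)\ge r\|d\|^2-\tfrac12\|d\|_H^2\ge\delta r\|d\|^2.\qquad\square$$

**Corollary 3.3.** *Suppose that every step of an infinite sequence $\{x^k\}$ satisfies the assumptions of Theorem* 3.1 *with the same $\delta$, and that $r^k\le R<\infty$ for all $k$. Then $\{x^k\}$ converges to a point of $\Omega^*$.*

*Proof.* By (3.1), the sequence is bounded and $x^k-\tilde x^k\to0$. Let $\bar x\in\Omega$ be a cluster point. A finite convex function is continuous, so we may pass to the limit along a subsequence in $\phi_k(\tilde x^k)\le\phi_k(y)$. For all $y\in\Omega$, this gives

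$$\phi(\bar x)\le\theta(y)+q(\bar x)+(y-\bar x)^T(H\bar x+c)+\tfrac R2\|y-\bar x\|^2\le\phi(y)+\tfrac R2\|y-\bar x\|^2.$$

Take $y=\bar x+t(x^*-\bar x)$ with $x^*\in\Omega^*$ and $t\in(0,1]$. By convexity, $\phi(\bar x)-\phi(x^*)\le\frac{Rt}2\|x^*-\bar x\|^2$. Letting $t\to0$ shows that $\bar x\in\Omega^*$. By (3.1), $\|x^k-\bar x\|$ is then nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. □

## 4 Application in Compressive Sensing (CS) Problems

For the model (1.2), the point $\tilde x^k$ is obtained by soft thresholding $x^k-\frac1rA^T(Ax^k-b)$ at level $\tau/r$. The following instance shows that, for each $\delta\in(0,1)$, the constant $\delta$ cannot be increased in (3.1) or in (3.2).

Put $\tau=\sqrt\delta$ and $a=\frac12\sqrt{1-\delta}$, and take

$$A=(\sqrt2,\ 0),\qquad b=\sqrt2\,(1+\tau/2),\qquad r=1,\qquad x^k=(1+a,\ \tau)^T.$$

Then $H=\operatorname{diag}(2,0)$, and the objective is $\tau|x_1|+\tau|x_2|+(x_1-1-\tau/2)^2$. Its minimizer is $x^*=(1,0)^T$. Thresholding the point $(1-a+\tau,\ \tau)^T$ gives $\tilde x^k=(1-a,\ 0)^T$. Thus $d=x^k-\tilde x^k=(2a,\tau)^T$, and

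$$\|d\|^2=1,\qquad\|d\|_H^2=2(1-\delta),$$

$$\|x^k-x^*\|^2-\|\tilde x^k-x^*\|^2=\delta,\qquad\phi(x^k)-\phi(\tilde x^k)=\delta.$$

Hence (1.4), (3.1) and (3.2) all hold with equality.

## 5 Concluding Remarks

For the convex problem (1.1) with a nonempty solution set, the contraction theorem of [9] follows from one comparison of function values and one multiplication. The multiplication also explains the factor $2$ in the test (1.4). When the two errors are written through their sum and difference, the symmetry of $H$ removes the cross terms and leaves $2r\|d\|^2-\|d\|_H^2$, which is exactly the quantity that the test bounds from below. This cancellation relies on $q$ being quadratic, and we make no claim for a general smooth term.

## References

[1] S.S. Chen, D.L. Donoho and M.A. Saunders, Atomic decomposition by basis pursuit, *SIAM J. Sci. Comput.* 20 (1998) 33–61.

[2] P.L. Combettes and V.R. Wajs, Signal recovery by proximal forward-backward splitting, *Multiscale Model. Simul.* 4 (2005) 1168–1200.

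[3] I. Daubechies, M. Defrise and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, *Commun. Pure Appl. Math.* 57 (2004) 1413–1457.

[4] N. Dizon and T. Valkonen, Differential estimates for fast first-order multilevel nonconvex optimisation, arXiv:2412.01481.

[5] P. Giselsson, Nonlinear forward-backward splitting with projection correction, arXiv:1908.07449.

[6] B. He, A new method for a class of linear variational inequalities, *Math. Program.* 66 (1994) 137–144.

[7] B. He, Solving a class of linear projection equations, *Numer. Math.* 68 (1994) 71–80.

[8] J. Jost, Convex functionals and generalized harmonic maps into spaces of non positive curvature, *Comment. Math. Helv.* 70 (1995) 659–673.

[9] Y. Shen and C. Wang, A self-adaptive projection and contraction method for optimizing the sum of a convex and a quadratic function, *Pac. J. Optim.* 9 (2013) 137–154.

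[10] B.F. Svaiter, A class of Fejér convergent algorithms, approximate resolvents and the Hybrid Proximal-Extragradient method, arXiv:1204.1353.

[11] T. Valkonen, Testing and non-linear preconditioning of the proximal point method, arXiv:1703.05705.
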